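\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\q}{\mathbf{q}}
\newcommand{\qd}{\dot{\mathbf{q}}}
\newcommand{\qdd}{\ddot{\mathbf{q}}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
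\newtheorem{remark}[theorem]{Remark}

\title{\bf Geometric Fabrics Can Jam in Corners:\\ A Sharp Threshold for Power-Law Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric fabrics are second-order systems designed so that behaviors such as joint limit avoidance shape the motion without obstructing the optimization of a task potential. We show that this property can fail at corners of the configuration space. We consider compact spaces with linearly independent active constraints. Each constraint $x\ge0$ carries the standard velocity-gated barrier, with priority of order $x^{-a}$ and geometry of order $x^{-b}$, where $a,b\ge1$. The sum is energized at the root and damped by a bounded, uniformly positive multiple of its metric. If $b>a$, a vertex attracts an open set of states as soon as a \emph{weighted sum} of its Lagrange multipliers is positive, whatever their individual signs. For $a\ge2$ the threshold is sharp: on a space of dimension at least two with a vertex, all accumulation points are KKT points, for every potential and damper, if and only if $b<a$.

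On a cube with a Euclidean base fabric, identical barriers and $b>a\ge2$, exactly half of the vertices are limits under a generic linear potential. In the same setting, for every compact set of interior starting points, some smooth convex potential with a unique, interior minimizer sends all of them from rest into a corner. The published speed controller, with Euclidean execution energy, does not remove the false attractors on the cube. Clipping the energization coefficient at zero restores the KKT guarantee whenever $a\ge2$ and preserves the geometry's paths.
\end{abstract}

\section{Introduction}

Geometric fabrics, introduced by Ratliff, Van Wyk, Xie, Li and Rana \cite{fabrics}, let a designer assemble a robot's behavior from parts. Each part consists of a priority metric and a \emph{geometry}, an acceleration policy that is homogeneous of degree two in velocity. The parts are averaged, and the average is \emph{energized}: it is accelerated along its direction of motion so that it conserves an energy. A task is then posed as a potential. The appeal of the construction is that the parts should be unable to compete with the task. They vanish at rest, and the theory concludes that the damped system converges to a Karush--Kuhn--Tucker (KKT) point of the potential.

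That theory is stated for manifolds with a smooth boundary. Joint limits, however, create corners, and the design in \cite{fabrics} handles them by summing one barrier for each limit. This paper determines how far the guarantee extends to such sums. The answer depends on the relative growth of the geometry and the priority, two ingredients that the framework invites designers to choose independently. When the geometry blows up faster than the priority, energization locks the approaching coordinates together. The system then tests one linear combination of the multipliers at a vertex, where optimality requires a sign condition on each. This happens for the exponents used in the experiments of \cite{fabrics}, for strongly convex quadratic potentials, and on open sets of initial states.

\subsection{Related work: Barrier dynamics and jamming}

The barriers studied here are those of \cite[Section 10.3.3]{fabrics}, where $(a,b)=(1,3)$. Its authors observed that the unforced paths are steered into the corners. We prove that forcing and damping need not undo this. Gated barrier priorities also appear in \cite{xie}. Spahn and Alonso-Mora \cite{spahn} tune both exponents over $\{1,\dots,5\}$; their hand-tuned values are $(3,2)$ for joint limits and $(3,3)$ for obstacles. The later stability theorem of Van Wyk et al.\ \cite[Theorem IV.4]{vanwyk} treats inequality constraints through a contact model, a different mechanism from singular barriers.

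Barrier metrics without a separately designed geometry are well studied. Alvarez, Bolte and Brahic \cite{abb} analyze Hessian Riemannian gradient flows for convex programs. Laraki and Mertikopoulos \cite{lm} study the inertial version, including its well-posedness, and we borrow their argument for the decay of kinetic energy. Bolte and Pauwels \cite{bp} construct a Hessian Riemannian flow that does not converge. Ding and Toh \cite{dt} study spurious boundary equilibria of first-order flows on nonsmooth, nonconvex problems.

The word \emph{jamming} comes from discrete constrained optimization, where iterates can stall at a point that is not a solution \cite{wolfe,masc,wb}. The jamming found here occurs in the exact continuous dynamics and is caused by a force that does no work. We know of no earlier example of it for fabrics.

\subsection{Two joints: A simple example of jamming}\label{sec:example}

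Put identical barriers with $b>a$ on the sides of $[-1,1]^2$, and let
\[
\psi(\q)=\tfrac12\big(q_1-2q_2+\tfrac32\big)^2+\tfrac18q_1^2 .
\]
The only KKT point is the goal $(0,\tfrac34)$. At the corner $(1,1)$ the multipliers are $(-\tfrac34,1)$, so the potential pulls the first joint away from its limit. Their sum is positive, and Theorem~\ref{thm:jam} shows that an open set of states converges to this corner for every damping constant.

Informally, a damped joint at distance $x$ from its limit moves at a speed of order $x^a$. The potential accelerates it by about $x^a$, and the geometry brakes it by about $x^{2a-b}$. When $b>a$ the braking dominates. Energization returns the lost energy to both joints in proportion to their velocities, so whichever joint lags is pulled along. The two joints then move as if geared together.

\subsection{Overview of the paper}

Section~\ref{sec:prelim} defines the systems. Section~\ref{sec:jam} constructs a trapping region at a vertex, allowing curved walls and arbitrary additional smooth layers. Section~\ref{sec:sharp} proves the matching guarantee for $b<a$ and $a\ge2$. Section~\ref{sec:cube} specializes to joint limits, identifies the attracting vertices, and proves jamming from rest. Section~\ref{sec:speed} treats speed control and gives a repair.

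\section{Preliminaries}\label{sec:prelim}

\subsection{Walls, vertices and notation}

Let $\Q=\{\q\in\mathbb{R}^n: x_i(\q)\ge0\text{ for all }i\}$ be compact, where the $x_i$ are finitely many smooth functions with row Jacobians $\J_i$. \emph{Wall} $i$ is the zero set of $x_i$ in $\Q$. We assume that at each point the Jacobians of the walls through that point are linearly independent.

Potentials $\psi$ are smooth on a neighborhood of $\Q$. A point is a \emph{KKT point} if $\partial_\q\psi=\sum\mu_i\J_i^T$ there, with all $\mu_i\ge0$ and the sum taken over the walls through the point. A \emph{vertex} is a point on $n$ walls, which we then number $1,\dots,n$. Near a vertex, $\mathbf{x}=(x_1,\dots,x_n)$ is a coordinate system, and we write $\mu=\partial_{\mathbf{x}}\psi$. At the vertex itself, the $\mu_i$ are the \emph{multipliers}.

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $f\asymp g$ when $cg\le f\le Cg$.

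\subsection{Barrier fabrics}

Let $s_i=\max\{-\dot x_i,0\}$ be the speed of approach to wall $i$.

\begin{definition}[Barrier fabric]
Fix exponents $a,b\ge1$. The \emph{barrier} on wall $i$ has energy $\frac12G_i(x_i)s_i^2$ and geometry $\ddot x_i=\kappa_i(x_i)\dot x_i^2$, where
\[
G_i(x)=g_i(x)\,x^{-a},\qquad \kappa_i(x)=k_i(x)\,x^{-b},
\]
and $g_i,k_i$ are smooth and positive on $[0,\infty)$. The \emph{base} consists of a Finsler energy $\Lag_0$, with positive definite $\M_0=\partial^2_{\qd\qd}\Lag_0$, and a geometry $\qdd+\h_0=0$. Both $\Lag_0$ and $\h_0$ are positively homogeneous of degree two in $\qd$, and smooth for $\qd\ne0$ over a neighborhood of $\Q$. The \emph{barrier fabric} has the combined energy, metric and geometry
\begin{gather*}
\Lag=\Lag_0+\tfrac12\sum_iG_is_i^2,\qquad
\M=\M_0+\sum_{\dot x_i<0}G_i\J_i^T\J_i,\\
\M\h=\M_0\h_0+\sum_{\dot x_i<0}G_i\J_i^T\big(\dot\J_i\qd-\kappa_i\dot x_i^2\big).
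\end{gather*}
\end{definition}

The base collects all other layers of the design, such as attractor and redundancy resolution geometries. The forced and damped system is
\begin{equation}\label{eq:system}
\qdd=-\h-\M^{-1}\partial_\q\psi+\gamma\qd,\qquad \gamma=\alpha-\beta .
\end{equation}
The \emph{energization coefficient} $\alpha$ is the scalar for which $\qdd=-\h+\alpha\qd$ conserves $\Lag$. A \emph{damper} is a locally Lipschitz function $\beta(\q,\qd)$ with $0<\underline\beta\le\beta\le\overline\beta<\infty$.

Thus we energize at the root, as in \cite[Sections 8--10]{fabrics}. The order matters. Energizing a one-dimensional barrier before summation would replace its geometry by the Euler--Lagrange equation of its energy, erasing $\kappa_i$.

\begin{definition}
A point of $\Q$ is an \emph{attractor} if there is a nonempty open set of interior initial states $(\q,\qd)$ whose positions tend to it at the end of their maximal interval of existence. It is a \emph{false attractor} if it is not a KKT point.
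\end{definition}

\subsection{Energy and momentum}

Let $\p=\partial_{\qd}\Lag=\M\qd$. Barrier $i$ contributes $\J_i^T(G_i\ddot x_i+\frac12G_i'\dot x_i^2)$ to $\dot\p-\partial_\q\Lag$ while $\dot x_i<0$. Hence \eqref{eq:system} takes the form
\begin{equation}\label{eq:momentum}
\dot\p=\partial_\q\Lag+\F+\gamma\p-\partial_\q\psi,\qquad
\F=\F_0+\sum_i\big(G_i\kappa_i+\tfrac12G_i'\big)s_i^2\,\J_i^T,
\end{equation}
where $\F_0=O(\|\qd\|^2)$ comes from the base. Since $\dot\Lag=\qd^T(\dot\p-\partial_\q\Lag)$, we obtain
\begin{equation}\label{eq:energy}
\alpha=-\frac{\qd^T\F}{2\Lag},\qquad \dot\Lag=-\dot\psi-2\beta\Lag,
\end{equation}
with $\alpha=0$ at rest.

Over the interior of $\Q$, the energy is strongly convex in $\qd$ and has locally Lipschitz first derivatives. Therefore $\qd$ is a locally Lipschitz function of $(\q,\p)$, and so is the right side of \eqref{eq:momentum}. We use \eqref{eq:momentum} to define solutions. They are unique despite the gates, and they satisfy \eqref{eq:system} at almost every time at which $\qd\neq0$.

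\begin{lemma}\label{lem:complete}
Let $a\ge2$. Then, with constants depending only on the fabric,
\begin{equation}\label{eq:alpha}
\frac{s_i}{x_i}\le C\sqrt\Lag,\qquad
\alpha=\sum_i\frac{G_is_i^2}{2\Lag}\,\kappa_is_i+O(\sqrt\Lag).
\end{equation}
Every solution exists and stays interior for all $t\ge0$, and $\Lag\to0$. These conclusions do not require an upper bound on $\beta$.
\end{lemma}
\begin{proof}
The first bound follows from $2\Lag\ge G_is_i^2\ge cs_i^2/x_i^2$. The second follows from the first, from \eqref{eq:energy}, and from $|G_i'|\le CG_i/x_i$. Since $\Lag+\psi$ does not increase, $\Lag$ is bounded and $\dot x_i\ge-Cx_i$. No wall is reached in finite time, so the solution is global.

By \eqref{eq:energy}, $\int_0^\infty\Lag\,dt<\infty$ and $\dot\Lag\le C$. If $\Lag(t)\ge\eps$ at arbitrarily late times, then $\Lag\ge\eps/2$ on an interval of fixed length before each of them. This contradicts integrability (compare \cite[Proposition 3.2]{lm}).
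\end{proof}

For $a<2$ a solution may reach the boundary in finite time. The results of the next section cover that range as well.

\section{Jamming at a vertex}\label{sec:jam}

Fix a vertex and let $b>1$. Assume for now that $k_1(0)=\dots=k_n(0)=\lambda$, and put $r_i=s_ix_i^{-b}$. To leading order, $\lambda r_i$ is the rate at which barrier $i$ brakes its coordinate.

\begin{definition}[Funnel]
Let $\eps,K,\delta>0$ and $\theta=(b-1)\eps/4$. The \emph{funnel} $\T(\eps,K,\delta)$ is the set of interior states in the coordinate chart of the vertex such that, for all $i,j\le n$,
\[
x_1<\delta,\qquad \dot x_i<0,\qquad
\log\frac{x_i}{x_j}<\eps,\qquad
\log\frac{r_i}{r_j}<\theta,\qquad
\Lag>Kx_1^b .
\]
\end{definition}

A funnel is open. Taking all $x_i$ equal and all $s_i$ equal shows that it contains states arbitrarily close to the vertex with arbitrarily small energy.

\begin{lemma}[Trapping]\label{lem:trap}
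Fix $\nu,\Lambda>0$ and a neighborhood $U$ of the vertex in $\Q$. Suppose that $b>a$ and $\overline\beta$ is arbitrary, or that $b=a>1$ and $\overline\beta$ is sufficiently small. Then there is a funnel with the following property. For every damper bounded by $\overline\beta$, and every potential with $\|\mu\|\le\Lambda$ and $\sum_i\mu_i\ge\nu$ on $U$, all solutions starting in the funnel remain in it and tend to the vertex.
\end{lemma}
\begin{proof}
We choose $\eps$, then $K$, then $\delta$. We require $\eps,\theta,\delta\le1$, with $\delta$ small enough that the funnel lies over $U$ and well inside the chart, away from the other walls. The constants $c,C$ depend only on the fabric. In the funnel,
\[
x_i\asymp x_1,\qquad |\log(s_i/s_1)|<\theta+b\eps,\qquad \Lag\asymp x_1^{-a}s_1^2 .
\]
With $\s=(s_1,\dots,s_n)$ we have $\mu^T\s\ge(\nu-C\Lambda\eps)s_1$. Choose $\eps$ so that
\begin{equation}\label{eq:power}
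\mu^T\s\ge\nu s_1/2 .
\end{equation}

In the coordinates $\mathbf{x}$ the metric is $\G+\A$. Here $\G=\mathrm{diag}(G_1,\dots,G_n)$, and $\A$ is the bounded positive semidefinite contribution of the base and the distant walls. Let $\mathbf{u}$ have entries $\kappa_is_i^2$. Equation \eqref{eq:system} reads $(\G+\A)(\dot\s-\gamma\s)=-\G\mathbf{u}+\mathbf{f}+\mu$ with $\|\mathbf{f}\|\le Cs_1^2$, that is,
\begin{equation}\label{eq:local}
\dot\s=\gamma\s-\mathbf{u}+(\G+\A)^{-1}(\A\mathbf{u}+\mathbf{f}+\mu).
\end{equation}
The last term has norm at most $Cx_1^a(x_1^{-b}s_1^2+\Lambda)$. After division by $r_is_i\asymp x_1^{-b}s_1^2$, it is at most $C(x_1^a+\Lambda x_1^b/\Lag)$. Since $\frac{d}{dt}\log r_i=\dot s_i/s_i+bx_i^{b-1}r_i$, we get
\begin{equation}\label{eq:rates}
\frac{d}{dt}\log r_i=\gamma-\lambda(1+\zeta_i)r_i,\qquad
|\zeta_i|\le C\big(\delta+\delta^{b-1}+\Lambda/K\big).
\end{equation}
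Take $K=C_1\Lambda/\theta$ with $C_1$ large, depending only on the fabric, and then $\delta$ small, so that $|\zeta_i|\le\theta/10$. We now check each of the last three inequalities defining the funnel.

\emph{Step 1: Rates.} If $\log(r_i/r_j)\ge\theta/2$, then $(1+\zeta_i)r_i>(1+\zeta_j)r_j$, because $e^{\theta/2}(1-\theta/10)>1+\theta/10$. By \eqref{eq:rates}, $r_i/r_j$ is decreasing. The scalar $\gamma$ cancels in this comparison.

\emph{Step 2: Positions.} If $\log(x_i/x_j)\ge\eps/2$, then
\[
\frac{d}{dt}\log\frac{x_i}{x_j}=r_jx_j^{b-1}-r_ix_i^{b-1}<0,
\]
because $(b-1)\eps/2>\theta$.

\emph{Step 3: Energy.} If $\Lag\le2Kx_1^b$, then
\[
\Lag=\sqrt\Lag\,\sqrt\Lag\le C\sqrt K\,x_1^{(b-a)/2}s_1 .
\]
Together with \eqref{eq:energy} and \eqref{eq:power}, this gives
\[
\dot\Lag=\mu^T\s-2\beta\Lag\ge\Big(\frac\nu2-C\overline\beta\sqrt K\,\delta^{(b-a)/2}\Big)s_1 .
\]
The right side is positive for small $\delta$ when $b>a$, and for small $\overline\beta$ when $b=a$. Since $x_1$ decreases, $\Lag/x_1^b$ increases.

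Suppose a solution had a first exit time within its interval of existence. At that time $x_1<\delta$. Also $\Lag>0$ and $s_i\asymp s_1$, so all $\dot x_i<0$. By Steps 1--3, none of the other inequalities can have become an equality. The state is therefore still in the funnel, a contradiction.

Finally, $-\dot x_1=s_1\ge c\sqrt K\,x_1^{(a+b)/2}$. If $x_1$ stayed bounded away from zero, the state would remain in a compact set, since $\Lag$ is bounded. The solution would then exist forever with $\dot x_1$ below a negative constant, which is impossible. Hence $x_1\to0$, and so all $x_i\to0$.
\end{proof}

\begin{theorem}[Jamming]\label{thm:jam}
Consider a barrier fabric with $b>1$, a potential, and a vertex whose multipliers satisfy
\[
\sum_{i=1}^nw_i\mu_i>0,\qquad\text{where } w_i=k_i(0)^{1/(b-1)} .
\]
If $b>a$, the vertex is an attractor for every damper. If $b=a$, it is an attractor for every damper with $\overline\beta$ sufficiently small. In either case it is a false attractor as soon as one multiplier is negative.
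\end{theorem}
\begin{proof}
Replacing $x_i$ by $x_i/w_i$ describes the same fabric with $k_i(0)=1$ and multipliers $w_i\mu_i$. By continuity, the hypotheses of Lemma~\ref{lem:trap} hold on a neighborhood of the vertex.
\end{proof}

The criterion involves neither the base nor the gains $g_i$. For $b>a$, no additional smooth layer and no increase of the damping constant removes the attractor, although they may shrink the funnel. The same funnel works for all $C^1$-small perturbations of the potential.

\begin{remark}[Bounded damping matrices]\label{rem:bounded}
Suppose the damping force $\beta\M\qd$ is replaced by $\mathbf{B}\qd$, with $\mathbf{B}$ smooth, positive definite and bounded. Then the vertex in Theorem~\ref{thm:jam} is an attractor for \emph{all} $a\ge1$ and $b>1$. Indeed, the new force has norm at most $Cs_1\le C(1+s_1^2)$, so \eqref{eq:rates} holds with $\Lambda+1$ in place of $\Lambda$. In Step 3 it dissipates only $O(s_1^2)$, and $s_1\to0$ uniformly there as $\delta\to0$.
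\end{remark}

\section{The threshold is sharp}\label{sec:sharp}

Throughout this section $a\ge2$, and $o(1)$ refers to $t\to\infty$ along a fixed solution. We first show that a negative multiplier takes effect whenever the net coefficient $\gamma$ stays negative. We then bound the energization coefficient.

\begin{lemma}\label{lem:P}
Let $\mathcal N\subset\Q$ be compact, and let $\X$ be a smooth vector field defined near $\mathcal N$. Suppose that, for each $j$, $\J_j\X$ equals a constant $\xi_j$ near the part of wall $j$ in $\mathcal N$. While $\q\in\mathcal N$, the quantity $P=-\p^T\X$ satisfies
\begin{align}
P&=\sum_j\xi_jG_js_j+o(1),\label{eq:P}\\
\dot P&=\X^T\partial_\q\psi+\gamma P-\sum_j\xi_j\big(\kappa_js_j+o(1)\big)G_js_j+o(1).\label{eq:Pdot}
\end{align}
\end{lemma}
\begin{proof}
Equation \eqref{eq:P} follows from $\p=\partial_{\qd}\Lag_0-\sum_jG_js_j\J_j^T$ and $\qd\to0$. By \eqref{eq:momentum},
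\[
\dot P=\X^T\partial_\q\psi+\gamma P-\big[\X^T(\partial_\q\Lag+\F)+\p^T\dot\X\big].
\]
The base contributes $O(\|\qd\|^2)$ to the bracket. Barrier $j$ contributes
\[
(G_j\kappa_j+G_j')s_j^2\,\J_j\X-G_js_j\frac{d}{dt}(\J_j\X).
\]
Near wall $j$ this equals $\xi_j(G_j\kappa_j+G_j')s_j^2$. Away from the wall both expressions are $O(\|\qd\|^2)$. Finally, $G_j's_j/G_j=o(1)$ by Lemma~\ref{lem:complete}.
\end{proof}

For each $i$ there is a smooth field $\X_i$ on all of $\Q$ with $\J_j\X_i=\delta_{ij}$ near wall $j$, for every $j$. Such fields exist locally by linear independence, and a partition of unity preserves these affine conditions. We write $P_i=-\p^T\X_i$.

\begin{lemma}\label{lem:kkt}
If $-C\le\gamma\le-c$ at all sufficiently late times, then every accumulation point of $\q(t)$ is a KKT point.
\end{lemma}
\begin{proof}
When all $\xi_j\ge0$, Lemma~\ref{lem:P} gives, at late times,
\begin{equation}\label{eq:Pineq}
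P\ge-o(1),\qquad \dot P\le\X^T\partial_\q\psi-\tfrac c2P+o(1).
\end{equation}
Applied to $\X_i$, this shows that each $P_i$, and hence each $G_is_i$, is bounded.

Suppose an accumulation point is not a KKT point. Complete its active $x_j$ to a coordinate system. Either a tangential derivative of $\psi$ is nonzero there or a multiplier is negative. So some multiple $\X$ of a coordinate field has all $\xi_j\ge0$ and $\X^T\partial_\q\psi\le-1$ on a small compact neighborhood $\mathcal N$. (We set $\xi_j=0$ for walls that miss $\mathcal N$.) While the solution is in $\mathcal N$, $P$ is bounded by \eqref{eq:P}, and $\dot P\le-\frac12$ at late times by \eqref{eq:Pineq}. Since $\qd\to0$, the solution spends arbitrarily long late intervals in $\mathcal N$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:alpha}
Let $b\le a$ and $\omega_i=\kappa_i/G_i$. Put $\Theta=0$ if $b<a$, and $\Theta=\max_i\sup_\Q\omega_i|\X_i^T\partial_\q\psi|$ if $b=a$. Then
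\[
0\le\liminf\alpha\le\limsup\alpha\le\Theta/\underline\beta .
\]
\end{lemma}
\begin{proof}
The lower bound follows from \eqref{eq:alpha}. Since $\omega_i$ is bounded, $R_i:=\omega_iP_i=\kappa_is_i+o(1)$. Let $R=\max_iR_i$. The weights in \eqref{eq:alpha} sum to at most one, so $\alpha\le R+o(1)$.

Fix $\eps>0$ and consider late times at which $R=R_i\ge\eps$. Then $\kappa_is_i\ge\eps/2$. It follows that $\dot x_i=-s_i<0$ and, because $s_i\to0$, that $x_i=o(1)$. Also $\dot\omega_i/\omega_i=O(s_i/x_i)=o(1)$. By \eqref{eq:Pdot}, at almost every such time,
\begin{align*}
\dot R&=\omega_i\X_i^T\partial_\q\psi+(\alpha-\beta)R-(\kappa_is_i)^2+o(1)(1+R)\\
&\le\Theta-\underline\beta R+o(1)(1+R).
\end{align*}
Here the terms quadratic in $R$ cancel, and for $b<a$ we used $\omega_i\asymp x_i^{a-b}=o(1)$. Thus $\limsup R\le\max\{\eps,\Theta/\underline\beta\}$, and $\eps$ was arbitrary.
\end{proof}

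\begin{theorem}[Sharp threshold]\label{thm:sharp}
Consider a barrier fabric with $a\ge2$.
\begin{enumerate}
\item If $b<a$, then for every potential and damper, every accumulation point of every solution is a KKT point. The same conclusion holds if $b=a$ and $\underline\beta^2>\Theta$.
\item Suppose $n\ge2$ and $\Q$ has a vertex. If $b\ge a$, then some linear potential and some constant damper produce a false attractor.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, Lemma~\ref{lem:alpha} gives $\liminf\gamma\ge-\overline\beta$ and $\limsup\gamma<0$, so Lemma~\ref{lem:kkt} applies. In the second, choose a linear potential with $w_1\mu_1=-1$, $w_2\mu_2=2$ and all other multipliers zero. Then apply Theorem~\ref{thm:jam}.
\end{proof}

The set of accumulation points is connected. In the first case, therefore, every solution converges if there are finitely many KKT points. By Remark~\ref{rem:bounded}, the damper proportional to $\M$ cannot in general be replaced by a bounded matrix.

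\section{Joint limits}\label{sec:cube}

\begin{definition}
A \emph{joint limit fabric} is a barrier fabric on $\Q=[-1,1]^n$, $n\ge2$, with base $\Lag_0=\frac12\|\qd\|^2$, $\h_0=0$, and the same barrier $(G,\kappa)$ on all $2n$ walls $1\pm q_i=0$.
\end{definition}

In this section $b>a\ge2$ and $\lambda=k(0)$. At a vertex $\sigma\in\{\pm1\}^n$ we use the coordinates $x_i=1-\sigma_iq_i\in(0,2)$. Let
\[
m=1+G,\qquad \tilde\kappa=\kappa G/m,\qquad \Phi(x)=\int_x^2\tilde\kappa .
\]
On $(0,2]$ we have $m\asymp x^{-a}$ and $\tilde\kappa\asymp x^{-b}$. As $x\to0$, $\tilde\kappa\sim\lambda x^{-b}$ and $\Phi\sim\lambda x^{1-b}/(b-1)$. While $\dot x_i<0$, the system gives
\begin{gather}
\dot s_i=\gamma s_i-\tilde\kappa(x_i)s_i^2+\frac{\mu_i}{m(x_i)},\label{eq:box}\\
\frac{d}{dt}\big(\log s_i+\Phi(x_i)\big)=\gamma+\frac{\mu_i}{m(x_i)s_i}.\label{eq:log}
\end{gather}
The momentum $-\partial\Lag/\partial\dot x_i$ has the sign of $-\dot x_i$, and by \eqref{eq:momentum} its derivative equals $\mu_i$ whenever $\dot x_i=0$. Hence $\dot x_i$ vanishes at most once on any time interval on which $\mu_i\ne0$.

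\subsection{Which vertices attract}

The sum test of Theorem~\ref{thm:jam} is exact, apart from degenerate cases.

\begin{theorem}[The sum test]\label{thm:sum}
Consider a joint limit fabric with $b>a\ge2$, any potential and damper, and a vertex at which no multiplier vanishes. If $\sum_i\mu_i>0$, the vertex is an attractor. If $\sum_i\mu_i<0$, no solution converges to it.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:jam}. For the second, suppose a solution converges to the vertex, and normalize $\psi$ to vanish there. Each $\dot x_i$ eventually has constant sign, which must be negative.

Take indices with $\mu_j>0>\mu_i$, and let $V(x)=\int_x^2e^{\Phi}$. Then $\frac{d}{dt}V(x_i)=s_ie^{\Phi(x_i)}$. By \eqref{eq:log}, the ratio of $\frac{d}{dt}V(x_j)$ to $\frac{d}{dt}V(x_i)$ is eventually increasing. Since $V(x_i)\to\infty$, we get $V(x_j)\ge cV(x_i)$ at late times. For each $\eps>0$ and small $x$,
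\[
\eps x\,e^{\Phi((1+\eps)x)}\le V(x)\le2e^{\Phi(x)},
\]
so $\log V(x)\sim\lambda x^{1-b}/(b-1)$. Therefore $x_j\le(1+o(1))x_i$.

Let $\underline x$ be the smallest of the coordinates with negative multipliers. By the preceding comparison,
\[
\psi=\sum_i\big(\mu_i+o(1)\big)x_i\le\Big(\sum_i\mu_i+o(1)\Big)\underline x<0
\]
at late times. The total energy $E=\Lag+\psi$ decreases to zero, and now $E\le\Lag$. So $\dot E\le-2\underline\beta E$, and $\int_t^\infty\Lag\le E(t)/(2\underline\beta)$ decays exponentially. The Cauchy--Schwarz inequality on unit intervals gives $\int_0^\infty\sqrt\Lag\,dt<\infty$. By \eqref{eq:alpha}, each $\log x_i$ is then bounded below, a contradiction.
\end{proof}

\begin{corollary}[Exponentially many false attractors]
Consider a joint limit fabric with $b>a\ge2$ and any damper.
\begin{enumerate}
\item Let $\psi=\mathbf{c}^T\q$, where no $c_i$ is zero and $\psi$ vanishes at no vertex. The vertices that are limits of solutions are exactly the $2^{n-1}$ vertices at which $\psi<0$. All of them are attractors, and only one is a KKT point.
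\item For odd $n\ge3$, some strongly convex quadratic potential with an interior minimizer has at least $2^{n-1}-1$ false attractors.
\end{enumerate}
\end{corollary}
\begin{proof}
The multiplier sum at $\sigma$ is $-\sigma^T\partial_\q\psi(\sigma)$. For the linear potential this equals $-\psi(\sigma)$, which changes sign under $\sigma\mapsto-\sigma$. This proves the first claim.

For the second, let $\mathbf{g}=(1-1/n)\one$ and
\[
\psi=\tfrac12\big(\one^T(\q-\mathbf{g})\big)^2+\tfrac\eps2\|\q-\mathbf{g}\|^2 .
\]
The multiplier sum is $(\one^T\sigma)(n-1-\one^T\sigma)+O(\eps)$. For small $\eps>0$ it is positive at the $2^{n-1}-1$ vertices with $1\le\one^T\sigma\le n-2$. The only KKT point is $\mathbf{g}$.
\end{proof}

For a potential that increases radially about an interior goal, all multipliers at every vertex of the cube are negative. The point mass experiments of \cite{fabrics} use such potentials, so they do not meet the jamming condition.

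\subsection{Jamming from rest}

A funnel is narrow, so one might hope that ordinary motions miss it. In fact the dynamics steer into it. We work at the vertex $\one$, with $x_i=1-q_i$, and fix the damping bounds and a compact set $\mathcal S\subset(-1,1)^n$. For $0<\tau<1$ let
\[
\ell_\tau=x_n+\tau\sum_{i<n}x_i,\qquad y=\min_ix_i .
\]
The potential $\ell_\tau$ pushes one joint toward its limit and barely acts on the others. The next lemma shows that the others catch up nevertheless.

\begin{lemma}[Entry]\label{lem:entry}
Fix any funnel $\T$ at $\one$. For all sufficiently small $\tau$, every solution forced by $\ell_\tau$ that starts from rest in $\mathcal S$ enters $\T$ no later than the time at which $y$ reaches $\tau^{1/2}$.
\end{lemma}
\begin{proof}
Constants depend only on the fabric, $\mathcal S$ and the damping bounds. Here $o(1)$ refers to $\tau\to0$ and is uniform over starting points and dampers. Since $\mu_i\in\{\tau,1\}$ is positive, $s_i>0$ for all $t>0$. Also $\Lag\le2n$, so $s_i\le C$, and $\gamma\ge-C$ by \eqref{eq:alpha}.

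\emph{Step 1: Lower bounds on speed.} By \eqref{eq:box},
\begin{equation}\label{eq:lower}
\dot s_i\ge c\mu_ix_i^a-Cs_i-Cx_i^{-b}s_i^2 .
\end{equation}
On $[0,1]$ we have $x_i\ge c$ by \eqref{eq:alpha}. So $\dot s_i\ge c\mu_i-Cs_i$ there, and $s_i(1)\ge c\mu_i$. For a small constant $c_1$, the right side of \eqref{eq:lower} is positive whenever $s_i\le c_1\mu_ix_i^{(a+b)/2}$. This threshold decreases with time. Hence, for $t\ge1$,
\begin{equation}\label{eq:W}
s_i\ge c\mu_ix_i^{(a+b)/2},\qquad
0<\frac{\mu_i}{m(x_i)s_i}\le CW,\qquad W:=y^{-(b-a)/2}.
\end{equation}
In particular, $y$ decreases to zero. Next, $\dot\Lag\ge s_n-2\overline\beta\Lag\ge cy^{(a+b)/2}-2\overline\beta\Lag$ and $\Lag(1)\ge c$. The same threshold argument gives $\Lag\ge cy^{(a+b)/2}$ for $t\ge1$.

\emph{Step 2: The forcing is negligible.} With $y=y(t)$, monotonicity gives
\[
c\,(t-1)\,y^{(a+b)/4}\le\int_1^t\sqrt\Lag\le\sum_i\int_{x_i(t)}^2\sqrt{m}\le Cy^{1-a/2}\log(4/y).
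\]
Since $W$ increases,
\begin{equation}\label{eq:intW}
\int_1^tW\le(t-1)W(t)\le C\,y^{1-b}\cdot y^{(b-a)/4}\log(4/y).
\end{equation}
Let $t_1<t_2$ be the times at which $y=\tau^{1/4}$ and $y=\tau^{1/2}$. For small $\tau$ we have $t_1>1$. Because $b>a$, the bound \eqref{eq:intW} is $o(1)\,y^{1-b}$ on $[t_1,t_2]$.

\emph{Step 3: The positions align.} By \eqref{eq:W}, $|\log s_i|\le C\log(1/\tau)$ at time $1$ and on $[t_1,t_2]$. Also $\Phi(x_i(1))\le C$. Subtract two of the equations \eqref{eq:log} and integrate from time $1$. The term $\gamma$ cancels, leaving
\[
\Phi(x_i)-\Phi(x_j)=o(1)\,y^{1-b}\qquad\text{on }[t_1,t_2].
\]
Thus $\Phi(x_i)=(1+o(1))\Phi(y)$, and so $x_i=(1+o(1))y$ for every $i$ on this interval.

\emph{Step 4: The rates align.} On $[t_1,t_2]$, equations \eqref{eq:box} and \eqref{eq:W} now give
\[
\frac{d}{dt}\log r_i=\gamma-\big(\lambda+o(1)\big)r_i+O(W).
\]
Let $r_+$ and $r_-$ be the largest and smallest $r_i$, and let $D=\log(r_+/r_-)\ge0$. Almost everywhere,
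\[
\dot D\le-\lambda(r_+-r_-)+o(1)\,r_++CW .
\]
We have $D(t_1)\le C\log(1/\tau)$. Since $r_i$ is the time derivative of $x_i^{1-b}/(b-1)$, Step 3 gives $\int_{t_1}^{t_2}r_+\asymp\tau^{(1-b)/2}$. Integrating the inequality for $D$ and using \eqref{eq:intW}, we find
\[
\int_{t_1}^{t_2}(r_+-r_-+W)=o(1)\int_{t_1}^{t_2}r_+ .
\]
So $r_+-r_-+W\le o(1)\,r_+$ at some time in $[t_1,t_2]$. At that time $x_1=o(1)$, all ratios $x_i/x_j$ and $r_i/r_j$ are $1+o(1)$, and
\[
\Lag/x_1^b\ge c\,x_1^{b-a}r_1^2\ge c\,(r_1/W)^2\to\infty .
\]
For small $\tau$, this state lies in $\T$.
\end{proof}

It remains to place a goal where the motion cannot sense it until the joints have locked.

\begin{theorem}[Jamming from rest]\label{thm:rest}
Consider a joint limit fabric with $b>a\ge2$. Fix damping bounds $\underline\beta,\overline\beta$, a compact set $\mathcal S\subset(-1,1)^n$, and any $\mathbf{g}\in(-1,1)^{n-1}$. For every sufficiently small $\tau>0$ there is a smooth convex potential such that:
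\begin{enumerate}
\item its unique minimizer is the interior point $(\mathbf{g},1-\tau)$, where its Hessian is positive definite;
\item for every damper within the given bounds, every solution starting from rest in $\mathcal S$ converges to the vertex $\one$, which is not a KKT point.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\z=(x_1,\dots,x_{n-1},x_n/\tau)$ and $\z^*=(\one-\mathbf{g},1)$. The vectors $\z^*$ and $\mathbf{e}_n$ are linearly independent, so there is a symmetric positive definite $\mathbf{H}$ with $\mathbf{e}_n^T\mathbf{H}\z^*<0$. Define the convex function
\[
\varphi(\z)=\one^T\z^*+2+c_0\sqrt{1+(\z-\z^*)^T\mathbf{H}(\z-\z^*)},
\]
with $c_0>0$ so small that all its partial derivatives have modulus at most $\frac12$. Its unique minimizer is $\z^*$, which is nondegenerate, and $\partial_n\varphi(0)>0$.

Choose a smooth convex $\chi$ with $\chi(t)=\max\{t,0\}$ for $|t|\ge1$, and set
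\[
\Psi(\z)=\varphi(\z)+\chi\big(\one^T\z-\varphi(\z)\big),\qquad \psi=\tau\Psi(\z).
\]
The function $(u,v)\mapsto u+\chi(v-u)$ is convex and nondecreasing in both arguments, so $\Psi$ is convex. We have $\Psi\ge\varphi$, with equality near $0$ and near $\z^*$. This proves the first claim. On the nonnegative orthant, $\varphi\le\varphi(0)+\frac12\one^T\z$. Hence $\psi=\ell_\tau$ on the part of the cube where $x_n\ge C_0\tau$, with $C_0=2\varphi(0)+2$.

All partial derivatives of $\Psi$ have modulus at most one. So $|\mu_i|\le\tau$ for $i<n$, and $|\mu_n|\le1$. By convexity,
\[
\mu_n=\partial_n\Psi(\z)\ge\partial_n\Psi(x_1,\dots,x_{n-1},0).
\]
The right side is at least some $2\nu>0$ on a neighborhood $U$ of the vertex, with $\nu$ and $U$ independent of $\tau$. Lemma~\ref{lem:trap} therefore provides a single funnel $\T$ that traps for all small $\tau$.

For small $\tau$ we have $C_0\tau<\tau^{1/2}$, so the solutions forced by $\psi$ and by $\ell_\tau$ agree until $y=\tau^{1/2}$. By Lemma~\ref{lem:entry} they enter $\T$ by then, and the solution forced by $\psi$ converges to $\one$. A KKT point of a convex potential on the cube is a minimizer, so $\one$ is not one.
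\end{proof}

The goal asks for only one joint to be near its upper limit, yet all $n$ joints end at their upper limits. The error in the value of the potential is $O(\tau)$, but the position error in each of the other joints can be almost its whole range.

\section{Speed control and a repair}\label{sec:speed}

The experiments of \cite{fabrics} regulate the Euclidean speed. Their controller \cite[Sections 8 and 9.4]{fabrics} amounts to using
\begin{equation}\label{eq:control}
\gamma=\min\big\{\alpha,\ \eta\alpha^0+(1-\eta)\alpha^\psi\big\}-\beta
\end{equation}
in \eqref{eq:system}, where
\[
\alpha^0=\frac{\qd^T\h}{\|\qd\|^2},\qquad
\alpha^\psi=\alpha^0+\frac{\qd^T\M^{-1}\partial_\q\psi}{\|\qd\|^2},
\]
and the blend $\eta$ is a smooth function from $\Q\times\mathbb{R}^n$ to $(0,1]$. This rule adds damping that need not be bounded, so it requires a separate argument.

\begin{proposition}[Speed control does not prevent jamming]
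Consider a barrier fabric on $[-1,1]^n$ with identical barriers, any base, and $b>a\ge1$. Under \eqref{eq:control}, every vertex with $\sum_i\mu_i>0$ is an attractor.
\end{proposition}
\begin{proof}
In a funnel no gate switches and $\qd\ne0$, so the system is locally Lipschitz there. The total energy still does not increase. Steps 1 and 2 in the proof of Lemma~\ref{lem:trap} hold for any scalar $\gamma$, so it suffices to repeat Step 3.

Assume $\Lag\le2Kx_1^b$, and let $o(1)$ refer to $\delta\to0$ with $\eps$ and $K$ fixed. For small $\delta$ the speed is at most one, so $\eta\ge\eta_0>0$ with $\eta_0$ independent of $\eps$. By \eqref{eq:energy} and \eqref{eq:local},
\[
\alpha=\lambda\frac{\sum G_is_i^2r_i}{\sum G_is_i^2}+o(1)\,r_1,\qquad
\alpha^0=\lambda\frac{\sum s_i^2r_i}{\sum s_i^2}+o(1)\,r_1 .
\]
The weights in these two averages differ by $O(\eps)$, and the $r_i$ differ by $O(\theta)r_1$. Moreover $\Lag r_1\le2Ks_1$ with $K=C_1\Lambda/\theta$. Hence
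\[
2\Lag\,|\alpha-\alpha^0|\le\big(C\Lambda\eps+o(1)\big)s_1 .
\]
Since $G_i/G_j=1+O(\eps)$ and $\A$ is bounded,
\[
2\Lag(\alpha^0-\alpha^\psi)=\frac{2\Lag}{\|\s\|^2}\,\s^T(\G+\A)^{-1}\mu
=\mu^T\s+\big(O(\eps)+o(1)\big)\Lambda s_1 .
\]
As before, $2\beta\Lag=o(1)s_1$. Combining these estimates with \eqref{eq:power} gives
\[
\dot\Lag=\mu^T\s-2(\alpha-\gamma)\Lag\ge\Big(\frac{\eta_0\nu}{2}-C\Lambda\eps-o(1)\Big)s_1 .
\]
This is positive if first $\eps$ and then $\delta$ are small enough.
\end{proof}

In particular, the example of Section~\ref{sec:example} jams under both the barrier exponents and the speed controller of \cite{fabrics}. The controller still returns the energy that the barriers remove. Discarding that energy is enough to restore the guarantee.

\begin{proposition}[One-sided energization]\label{prop:repair}
Consider any barrier fabric with $a\ge2$ and $b\ge1$, and use
\[
\gamma=\min\{\alpha,0\}-\beta
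\]
in \eqref{eq:system}. For every potential and damper, every solution stays interior, and all its accumulation points are KKT points. Unforced solutions still move along the paths of the geometry $\qdd+\h=0$.
\end{proposition}
\begin{proof}
This is \eqref{eq:system} with the damping coefficient $\beta+\max\{\alpha,0\}$, so Lemma~\ref{lem:complete} applies. By \eqref{eq:alpha}, $\alpha$ is bounded below along a solution, and hence $-C\le\gamma\le-\underline\beta$. The proofs of Lemmas~\ref{lem:P} and~\ref{lem:kkt} use no other property of the damping. Finally, acceleration along $\qd$ only reparameterizes the paths of a geometry.
\end{proof}

\section{Conclusions}

A geometry that vanishes at rest can still decide where a system converges. Near a corner, singular geometries can outweigh the potential at the speeds the system actually attains, and energization couples the walls. For power-law barriers with $a\ge2$ and damping proportional to the metric, the KKT guarantee extends to spaces with vertices in dimension at least two exactly when $b<a$. A designer can keep the guarantee by respecting this inequality or by using one-sided energization.

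Our results concern the exact differential equations, with the same exponents on every wall. They leave open the case $b\ge a$ on spaces without vertices, which includes the smooth-boundary setting of \cite{fabrics}. They also do not cover implementations that cap the barriers at a finite value. It would be useful to know how long such an implementation lingers at a false attractor.

\begin{thebibliography}{11}

\bibitem{abb}
F.~Alvarez, J.~Bolte, and O.~Brahic.
Hessian Riemannian gradient flows in convex programming.
\emph{SIAM J. Control Optim.}, 43:477--501, 2004.

\bibitem{bp}
J.~Bolte and E.~Pauwels.
Curiosities and counterexamples in smooth convex optimization.
arXiv:2001.07999, 2020.

\bibitem{dt}
K.~Ding and K.-C.~Toh.
On exploration of an interior mirror descent flow for stochastic nonconvex constrained problem.
arXiv:2507.15264, 2025.

\bibitem{lm}
R.~Laraki and P.~Mertikopoulos.
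Inertial game dynamics and applications to constrained optimization.
arXiv:1305.0967, 2013.

\bibitem{masc}
W.~F.~Mascarenhas.
The affine scaling algorithm fails for stepsize 0.999.
\emph{SIAM J. Optim.}, 7:34--46, 1997.

\bibitem{fabrics}
N.~D.~Ratliff, K.~Van Wyk, M.~Xie, A.~Li, and M.~A.~Rana.
Optimization fabrics.
arXiv:2008.02399, 2020.

\bibitem{spahn}
M.~Spahn and J.~Alonso-Mora.
Autotuning symbolic optimization fabrics for trajectory generation.
arXiv:2302.06922, 2023.

\bibitem{vanwyk}
K.~Van Wyk, M.~Xie, A.~Li, M.~A.~Rana, B.~Babich, B.~Peele, Q.~Wan, I.~Akinola, B.~Sundaralingam, D.~Fox, B.~Boots, and N.~D.~Ratliff.
Geometric fabrics: Generalizing classical mechanics to capture the physics of behavior.
arXiv:2109.10443, 2021.

\bibitem{wb}
A.~W\"achter and L.~T.~Biegler.
Failure of global convergence for a class of interior point methods for nonlinear programming.
\emph{Math. Program.}, 88:565--574, 2000.

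\bibitem{wolfe}
P.~Wolfe.
On the convergence of gradient methods under constraint.
\emph{IBM J. Res. Develop.}, 16:407--411, 1972.

\bibitem{xie}
M.~Xie, K.~Van Wyk, A.~Li, M.~A.~Rana, Q.~Wan, D.~Fox, B.~Boots, and N.~D.~Ratliff.
Geometric fabrics for the acceleration-based design of robotic motion.
arXiv:2010.14750, 2020.

\end{thebibliography}

\end{document}
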